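\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pf}{\textit{Proof:} }
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Dictionary-Blind Denoising at the $\ell_0$ Oracle Rate\\ in Polynomial Time for Bounded Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive denoisers fit a dictionary to the noisy signals themselves, often with an $\ell_0$ penalty proportional to the noise variance. The fitting problem is non-convex, and convergence to a critical point says nothing about the error of the denoised output. We ask whether an efficient method can denoise as well as an oracle that is given the best dictionary for the clean data. We show that this is possible, up to small extra terms, when the sparsity of each signal is bounded. Let $N$ arbitrary signals in $\R^n$ be observed in white Gaussian noise of known variance $\sigma^2$. Let $J\ge n$ and $N\ge J^{\mathrm{poly}(s/\epsilon)}$. Our algorithm uses $N J^{\mathrm{poly}(s/\epsilon)}$ real operations and competes with all dictionaries of $J$ atoms and all codes with at most $s$ non-zeros per signal. Its expected squared error is at most $1+\epsilon$ times their approximation error, plus $\sigma^2(1+4\log J)$ per non-zero, plus $\sigma^2(\epsilon\log J+4\log\log 2n+9)$ per signal. The price per non-zero is the one in the classical bound for a known dictionary. No incoherence, randomness of the codes, or bound on the signal-to-noise ratio is assumed. The algorithm uses more than $J$ atoms, and its polynomial has very large degree. We also prove that for statistical query algorithms, the degree must grow with $s$.
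\end{abstract}

\section{Introduction}\label{sec1}

Sparse representation in a learned dictionary is a standard tool for removing noise from signals and images \cite{elad,soup}. Its appeal is that it needs no clean examples, since the dictionary is adapted to the noisy data at hand. This work studies how much accuracy is lost by having to learn the dictionary in this way with limited computation. We first review what is known about this question and then describe our results.

\subsection{Denoising with Known and Learned Dictionaries}\label{sec1a}

Let the columns of $X\in\R^{n\times N}$ be the clean signals. We observe $Y$, obtained by adding independent $\mathcal N(0,\sigma^2)$ noise to every entry of $X$. Ravishankar, Nadakuditi, and Fessler \cite{soup} approximate $Y$ by a sum of $J$ sparse outer products $DC^T=\sum_j d_jc_j^T$, charging $\lambda^2$ for each non-zero of $C$. Their SOUP-DIL Algorithm updates one outer product at a time, and denoises images well with $\lambda=5\sigma$. They prove convergence to the set of critical points under a uniqueness condition. They do not bound the distance between the output and $X$.

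When the dictionary is known, sharp bounds on this distance are available. Exponential weighting of least squares fits \cite{leung,rigollet} pays the approximation error plus about $4\sigma^2\log J$ per non-zero coefficient, whatever the coherence of the atoms and the size of the coefficients. We call this the $\ell_0$ oracle rate. With at most $s$ atoms per signal, the method takes $J^{O(s)}$ operations per signal. When the dictionary is unknown, related bounds hold for global minimizers of penalized likelihoods \cite{soni}. These are not known to be efficiently computable, and dictionary learning is NP-hard in general \cite{tillmann}.

Efficient methods with guarantees fall into three groups. The first recovers a generating dictionary under a random or combinatorial model for the codes \cite{spielman,arora,bks,mss,novikov,christie}.

The second group makes no generative assumption. Hazan and Ma \cite{hazan} and Bhaskara and Tai \cite{bhaskara} compress arbitrary data nearly as well as the best dictionary with norm-bounded codes. Their additive errors scale with the signals, so they do not give an error proportional to $\sigma^2$. Projective clustering methods \cite{drvw} have multiplicative guarantees for the observed points. On noisy points, however, even a factor $1+\epsilon$ allows an excess of order $\epsilon n\sigma^2$ per signal.

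The third group treats finite Gaussian mixtures, where the clean signals take only $J$ values. This is a special case of sparsity one, and it is already difficult. The relevant moments have order $\log J$, so forming them takes quasi-polynomial time. Liu and Li \cite{liuli} introduced implicit moment computations and obtained polynomial-time clustering at separation $\sigma(\log J)^{1/2+c}$. Diakonikolas and Kane \cite{dk} reached separation of order $\sigma\sqrt{\log J}$ when all distances between the means are comparable. Do and Dao \cite{dodao} recently used related tensor trains for density estimation of such mixtures. In a dictionary model, the signals range over whole subspaces and only approximately fit them, so they need not form a small mixture.

\subsection{Contributions}\label{sec1b}

We give an algorithm that attains the $\ell_0$ oracle rate without knowing the dictionary. For $J\ge n$, known $\sigma$, and $N\ge J^{\mathrm{poly}(s/\epsilon)}$, its output satisfies
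\begin{equation}\label{main}
\E\|\hat X-X\|_F^2\le(1+\epsilon)\|X-DC^T\|_F^2+\sigma^2(1+4\log J)\|C\|_0+\sigma^2N\big(\epsilon\log J+4\log\log 2n+9\big)
\end{equation}
for every $X$, every $D\in\R^{n\times J}$, and every $C\in\R^{N\times J}$ with at most $s$ non-zeros in each row. The cost is polynomial for fixed $s$ and $\epsilon$. Neither the cost nor the required $N$ depends on the magnitude of $X$. We know of no earlier polynomial-time method that achieves such a bound for arbitrary $X$, even for $s=1$ and with larger constants. We also show that for statistical query algorithms, the degree of the polynomial must be at least of order $\log s$.

The algorithm starts from the elementary move of \cite{soup}, which looks for one direction that is strongly correlated with a small fraction of the residuals. We carry out this search globally, by producing a list of candidate directions. The search uses the nested tensor subspaces of \cite{liuli,dk}, learned from independent noisy copies as in \cite{dodao}, and a random contraction in the spirit of \cite{bks,mss}. The main new ingredient is a rejection test that makes the construction valid for every distribution of residuals, including unbounded ones. The directions found are used to enlarge candidate subspaces. The search is then restarted from denoised samples, which keeps its size polynomial across all scales. A different coarse-to-fine recursion appears in \cite{liuli}.

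Our result concerns what is possible in polynomial time. The degree of the polynomial is far too large for practical use, and we report no experiments. The learned dictionary has $O(sJ^s\log n)$ atoms, so we do not solve the learning problem with $J$ atoms. We make no claim about the iterates of SOUP-DIL.

\subsection{Organization}

Section \ref{sec2} states the benchmark. Section \ref{sec3} describes the algorithm and its cost. Section \ref{sec4} gives the risk bound, its consequences for images and mixtures, and the lower bound. Section \ref{sec5} concludes. The longer proofs are in the appendices.

\section{Problem Formulations}\label{sec2}

\subsection{$\ell_0$ Penalized Benchmark}

Throughout, $n\ge2$, $1\le s\le n\le J$, and logarithms are natural. Our benchmark is the objective of \cite{soup}, evaluated on the \emph{clean} data:
\begin{equation*}
(\mathrm{P1})\quad\min_{D,C}\ \Big\|X-\sum_{j=1}^Jd_jc_j^T\Big\|_F^2+\lambda^2\sum_{j=1}^J\|c_j\|_0\quad\text{s.t. each row of $C$ has at most $s$ non-zeros.}
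\end{equation*}
We have dropped the bound on the entries of $C$ used in \cite{soup}, and added the cap $s$. Below the cap, each signal is charged only for the atoms that it uses. Inequality \eqref{main} compares the denoising error with the optimal value of (P1) at $\lambda^2=\sigma^2(1+4\log J)$. For $J=256$ this is $\lambda\approx4.8\sigma$, which happens to be close to the value chosen empirically in \cite{soup}.

\subsection{Subspace Formulation}\label{sec2b}

Let $P_V$ denote the orthogonal projection onto a subspace $V$, and let $P_V^\perp=I-P_V$. A feasible pair in (P1) assigns to each signal the span of the atoms that it uses. Let $V_1,\dots,V_K$ be the distinct spans, with dimensions $r_k\le s$. At most $\binom Jr$ of them have dimension $r$. Hence
\begin{equation}\label{kraft}
K\le K_0\triangleq(J+1)^s,\qquad\sum_{k=1}^KJ^{-r_k}\le e.
\end{equation}
Our analysis uses nothing else about the dictionary.

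\section{Algorithm and Properties}\label{sec3}

\subsection{Algorithm}

We rescale the data so that $\sigma=1$. Let $x$ be the column of $X$ with a uniformly random index. A \emph{sample} is an independent copy of $y=x+g$, where $g\sim\mathcal N(0,I)$. The risk of a map $f:\R^n\to\R^n$ is $R(f)=\E\|f(y)-x\|^2$. Every step below uses fresh samples, which the algorithm obtains by drawing columns of $Y$ at random. We describe the four steps in turn.

\subsubsection{Denoising Step}

For a subspace $V$, define
\[
\hat r_V(y)=\|P_V^\perp y\|^2+2\dim V-n .
\]
Its mean given $x$ is $\dist(x,V)^2+\dim V$. For $V=\R^n$, it equals $n$. The following result is due to Leung and Barron \cite{leung}. We include the short proof because we need the minimum inside the expectation.

\begin{prop}\label{prop1}
Given a finite list of subspaces with probabilities $\pi_V>0$, let $f(y)=\sum_Vw_VP_Vy$, where the weights $w_V\propto\pi_Ve^{-\hat r_V(y)/4}$ sum to one. Then
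\[
R(f)\le\E\min_V\big\{\hat r_V(y)+4\log(1/\pi_V)\big\}.
\]
\end{prop}

\pf Put $v=\sum_Vw_V\|P_Vy-f\|^2$. Differentiation gives $\nabla w_V=\frac12w_V(P_Vy-f)$, so $\operatorname{div}f=\sum_Vw_V\dim V+v/2$. Also $\|y-f\|^2=\sum_Vw_V\|P_V^\perp y\|^2-v$. The map $f$ is smooth with polynomially bounded derivatives, so Stein's identity gives
\[
R(f)=\E\big[\|y-f\|^2+2\operatorname{div}f-n\big]=\E\sum_Vw_V\hat r_V .
\]
Since $\sum_Vw_V\log(w_V/\pi_V)\ge0$, the last sum is at most $-4\log\sum_V\pi_Ve^{-\hat r_V/4}$. Keeping only the largest term inside the logarithm proves the claim. \done

\subsubsection{Atom Search Step}

This step has three parameters: an even integer $t\ge\max(2,\log n)$, and $\beta,\eta\in(0,1/2]$. Its input consists of independent copies of $u+g/\sqrt{10t}$. Here $u\in\R^n$ has an arbitrary distribution, and $g\sim\mathcal N(0,I)$ is independent of $u$.

Each input is first split into $10t$ copies by a standard device. Draw independent $\xi_1,\dots,\xi_{10t}\sim\mathcal N(0,I)$ with average $\bar\xi$, and add $\xi_h-\bar\xi$ to the input. A covariance calculation shows that, given $u$, the results are independent $\mathcal N(u,I)$ vectors. Arrange them in ten groups of $t$.

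Let $m=\lceil\beta^{-32t}\rceil$. We construct matrices $U_1,\dots,U_t$, each with at most $m$ orthonormal columns. They act on vectors $y_1,\dots,y_t\in\R^n$ through the recursion
\begin{equation}\label{chain}
z_0=1,\qquad\zeta_a=z_{a-1}\otimes y_a,\qquad z_a=U_a^T\zeta_a .
\end{equation}
Suppose $U_1,\dots,U_{a-1}$ are known. Each input then yields ten vectors $\zeta_a^{(1)},\dots,\zeta_a^{(10)}$, one from each group. We \emph{accept} the input if
\begin{equation}\label{test}
\big|\ip{\zeta_a^{(2h-1)}}{\zeta_a^{(2h)}}\big|\le\theta\triangleq3\cdot2^t\sqrt{mn}\qquad\text{for }h=1,2,3,4 .
\end{equation}
Let $\hat G_a$ be the symmetric part of the average of $\one\{\text{accept}\}\,\zeta_a^{(9)}(\zeta_a^{(10)})^T$ over $2tm^3n$ fresh inputs. The columns of $U_a$ are the eigenvectors of $\hat G_a$ for its $m$ largest eigenvalues, or all its eigenvectors if there are fewer than $m$.

Each coordinate of $z_t$ is now a multilinear form in $y_1,\dots,y_t$. For each coordinate and each $a$, substitute independent standard Gaussian vectors for all arguments except $y_a$. What remains is a linear form $\ip q{y_a}$. If $q\ne0$, add $q/\|q\|$ to the output list. Repeat this substitution $\lceil\exp(4t\beta^{-72})\rceil$ times. Finally, run the whole construction $\lceil4\log(1/\eta)\rceil$ times and merge the lists.

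\begin{prop}\label{prop2}
Fix a unit vector $d$ such that $\E[\one\{\|u\|\le1\}\ip du^t]\ge\beta^t$. With probability at least $1-\eta$, the list contains a unit vector $q$ with $\ip qd^2\ge\beta^{76}$.
\end{prop}

\pf See Appendix \ref{appA}. \done

Nothing is assumed about $u$ outside the unit ball, where almost all of its mass may lie. This allows us to improve a subspace for one group of signals without knowing which signals belong to the group.

\subsubsection{Subspace Growing Step}

This step takes a denoiser $f$ and an accuracy $\delta\in(0,1/2]$. It returns a list of subspaces, denoted $\mathrm{GROW}(f,\delta)$. Let $t$ be the smallest even integer with $t\ge\log(nK_0)$, so that $t\le6s\log J$. Set
\begin{equation}\label{params}
\tau=10t,\quad B=\frac n\delta,\quad\gamma=\frac\delta s,\quad\beta=\gamma^8,\quad T=\Big\lceil\frac{\log(1/\gamma)}{\gamma\beta^{76}}\Big\rceil,\quad\eta=\frac\delta{nT}.
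\end{equation}
Sample sizes are chosen using the function
\[
\mathrm{dev}(M,H,B)=6B\sqrt{\frac{\log2+H(n+1)^2\log(M+1)}M}.
\]

Let $M_0$ be the smallest integer with $\mathrm{dev}(M_0,1,B)\le1/K_0$. Apply $f$ to $M_0$ samples. For every subset of at most $s$ of the denoised samples, choose an $s$-dimensional subspace containing it. We call these subspaces \emph{seeds}.

Each seed is the root of a tree of depth $T$, whose nodes are subspaces. At a node $W$ of depth less than $T$, we run the atom search on $u=P_W^\perp x/\rho$ for each scale $\rho^2=2^j\tau$, $1\le j\le B$. The required inputs are available. Indeed, with $\xi\sim\mathcal N(0,I)$, the vector $(P_W^\perp y+P_W\xi)/\rho$ equals $u$ plus independent white noise of variance $\rho^{-2}\le1/(10t)$, and more noise can be added. The children of $W$ are the subspaces $W+\operatorname{span}(q)$, for all $q$ in the resulting lists. The output $\mathrm{GROW}(f,\delta)$ consists of all nodes of all trees.

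\subsubsection{Selection Step}

The list $\cF$ produced by growing is too long to give the constant in \eqref{main}, so we extract a short one. Call $V$ \emph{admissible} if $\dim V\le s$ and $V\subseteq F$ for some $F\in\cF$. Its \emph{weight} is $J^{-\dim V}$. For a list $\cV$ of admissible subspaces, define
\begin{equation}\label{Psi}
\Psi_{\cV}(y)=\min\Big\{n,\ \min_{V\in\cV}\big(\hat r_V(y)+4\dim V\log J\big)\Big\}\in[-n,n].
\end{equation}
Let $H=\lceil eJ^s\log2n\rceil$, and let $M_1$ be the smallest integer with $\mathrm{dev}(M_1,H,n)\le1$. Let $\hat\Psi(\cV)$ be the average of $\Psi_{\cV}$ over samples $y_1,\dots,y_{M_1}$.

Starting from the empty list, we repeatedly append the admissible subspace that gives the largest decrease of $\hat\Psi$ per unit weight. Repetitions are allowed. We stop once the total weight reaches $e\log2n$, which takes at most $H$ steps. This is the usual greedy rule for weighted covering \cite{wolsey}. Each step is solved by an enumeration like the one used for sparse principal components of low-rank matrices \cite{asteris}.

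\begin{prop}\label{prop3}
If the members of $\cF$ have dimension at most $b$, each greedy step can be solved exactly in $|\cF|(nM_1)^{O(b^2)}$ operations. The final list satisfies $\hat\Psi(\cV)\le\hat\Psi(\cV^*)+1$ for every admissible list $\cV^*$ of total weight at most $e$.
\end{prop}

\pf Fix $F$ and $r=\dim V$. Appending $V$ decreases $M_1\hat\Psi$ by
\begin{equation}\label{gain}
\sum_i\big(\|P_Vy_i\|^2-\theta_i\big)_+=\max_{I}\sum_{i\in I}\big(\|P_Vy_i\|^2-\theta_i\big),
\end{equation}
where the known numbers $\theta_i$ depend on $V$ only through $r$. In coordinates on $F$, each $\|P_Vy_i\|^2$ is linear in the at most $b^2$ entries of $P_V$. The set $I$ of positive terms is therefore determined by a face of an arrangement of at most $M_1$ hyperplanes in dimension at most $b^2$. These faces can be listed in $M_1^{O(b^2)}$ operations \cite{eos}. For each resulting $I$, the best $V$ is spanned by $r$ leading eigenvectors, within $F$, of $\sum_{i\in I}P_Fy_iy_i^TP_F$. This proves the first claim.

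The gap $\hat\Psi(\cV)-\hat\Psi(\cV^*)$ is at most the sum of the decreases offered by the individual members of $\cV^*$. When the gap is positive, one of them thus offers at least $1/e$ times the gap per unit weight. So a greedy step of weight $w$ multiplies the positive part of the gap by at most $\exp(-w/e)$. The initial gap is at most $2n$, and the second claim follows. \done

For $r=1$ and $\theta_i=\lambda^2$, maximizing \eqref{gain} is the single-atom problem of \cite{soup}, without the bound on the codes. Fig.~\ref{alg} shows the complete method. The integer $b(\delta)$ used there is defined in Section \ref{sec3b}.

\begin{figure}[t]
\centering
\begin{tabular}{p{0.9\linewidth}}
\hline
Dictionary-Blind Denoising Algorithm\\
\hline
\textbf{Inputs:} Noisy data $Y$, scaled so that $\sigma=1$, and parameters $J$, $s$, $\epsilon$.\\
\textbf{Output:} Estimate $\hat X$.
\begin{enumerate}
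\item Draw an independent uniform column index for each sample that may be needed below. If an index repeats, return $Y$.
\item Set $f(y)=y$ and $\delta_1=1/(140s)$.
\item \textbf{Repeat $\lceil\log_2n\rceil$ times:} compute $\cF=\mathrm{GROW}(f,\delta_1)$, and replace $f$ by the estimator of Proposition \ref{prop1} for $\cF$ together with $\R^n$, with uniform probabilities.
\item Compute $\cF=\mathrm{GROW}(f,\delta_2)$, where $\delta_2=\epsilon/(1680\,s\,b(\delta_1))$.
\item Select $\cV$ from $\cF$. Let $\hat f$ be the estimator of Proposition \ref{prop1} for $\cV$ together with $\R^n$. Its probabilities are proportional to the weights, and $\R^n$ receives weight one.
\item Leave the drawn columns of $Y$ unchanged, and apply $\hat f$ to all other columns.
\end{enumerate}\\
\hline
\end{tabular}
\caption{The proposed algorithm. Each pass of Step 3 passes information to the next only through the denoised samples that form its seeds.}\label{alg}
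\end{figure}

\subsection{Computational Cost}\label{sec3b}

We count operations on real numbers. Elementary functions and random draws have unit cost, and an eigendecomposition has cost polynomial in the size of the matrix. All implied constants are absolute.

The vectors in \eqref{chain} have at most $mn$ entries, so no tensor of order $t$ is ever formed. Since $n\le e^t$, one atom search uses at most $\exp(t\beta^{-O(1)})\log(2/\eta)$ inputs and operations. With the choices in \eqref{params}, each node has at most $J^{(s/\delta)^{O(1)}}$ children, and $T=(s/\delta)^{O(1)}$. There are at most $(M_0+1)^s$ seeds, where $M_0=(nK_0/\delta)^{O(1)}$.

We may therefore fix an absolute constant $c_1$ so that $b(\delta)=\lceil(s/\delta)^{c_1}\rceil$ has the following properties. Every member of $\mathrm{GROW}(f,\delta)$ has dimension between $s$ and $b(\delta)$. The numbers of members, samples, operations, and evaluations of $f$ are all at most $J^{b(\delta)}$.

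These bounds do not depend on $f$, so the lists do not lengthen from one pass to the next. Together with Proposition \ref{prop3}, they show that Steps 2--5 use at most $J^{(2s/\epsilon)^{O(1)}}$ samples and operations. The same bound covers one evaluation of $\hat f$.

\section{Risk Analysis}\label{sec4}

\subsection{Definitions and Notations}

The matrix $X$ is deterministic in the upper bounds below. Expectations are over the noise and the random choices of the algorithm. The lower bound uses the following model \cite{kearns}, which describes methods that access the data through averages.

\begin{definition}
A \emph{statistical query} of tolerance $\tau_0$ to the distribution of a random vector $x$ is a measurable function $\phi:\R^n\to[-1,1]$. A valid answer is any number within $\tau_0$ of $\E\phi(x)$. A statistical query denoiser makes such queries adaptively, possibly using randomness, and returns a measurable map $f$. Its risk is $\E\|f(x+\sigma g)-x\|^2$.
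\end{definition}

These queries concern the clean signals. Queries about noisy signals are a special case, since the noise can be averaged into $\phi$.

\subsection{Main Results}

\begin{theorem}\label{thm1}
There is an absolute constant $c_0$ with the following property. Let $n\ge2$, $1\le s\le n\le J$, $0<\epsilon\le1$, and $\nu=(2s/\epsilon)^{c_0}$. Let $X\in\R^{n\times N}$ be arbitrary with $N\ge J^\nu$, and let $Y-X$ have independent $\mathcal N(0,\sigma^2)$ entries with $\sigma>0$ known. The algorithm in Fig.~\ref{alg} uses at most $NJ^\nu$ operations. Its output satisfies \eqref{main} for every $D\in\R^{n\times J}$ and every $C\in\R^{N\times J}$ with at most $s$ non-zeros per row.
\end{theorem}

\pf See Appendix \ref{appB}. \done

For comparison, suppose that $D$ is known. Apply Proposition \ref{prop1} to the spans of at most $s$ atoms, with probabilities proportional to $J^{-\dim V}$. This gives the bound
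\[
\|X-DC^T\|_F^2+\sigma^2(1+4\log J)\|C\|_0+4\sigma^2N .
\]
Theorem \ref{thm1} has the same price per non-zero. For large $J$, its extra cost per signal is an arbitrarily small fraction of the price of one coefficient, apart from the factor $1+\epsilon$.

The denoisers in \cite{elad,soup} work with the overlapping patches of one image, whose noise is dependent. The theorem extends to this setting.

\begin{cor}
Consider an image with $N$ pixels in white Gaussian noise of known variance $\sigma^2$. Suppose that $\sqrt n$ is an integer dividing both side lengths, and that $N\ge nJ^\nu$, with the parameters of Theorem \ref{thm1}. Let $X$ contain all $N$ clean $\sqrt n\times\sqrt n$ patches, with periodic boundaries. From the noisy image alone, one can compute in $O(NJ^\nu)$ operations an estimate whose expected squared error is at most $1/n$ times the right side of \eqref{main}, for every feasible pair in (P1).
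\end{cor}

\pf The patches split into $n$ tilings of the image, and the noise is independent within each tiling. Apply Theorem \ref{thm1} to each tiling and average the $n$ resulting images. By convexity, the squared error of the average is at most the average of the squared errors. \done

Another special case arises when the columns of $X$ take at most $J$ values. With $s=1$, the error per column is at most $\sigma^2((4+\epsilon)\log J+4\log\log2n+10)$, whatever the locations and frequencies of these values. Suppose also that distinct values are at least $\Delta$ apart. By Markov's inequality, the expected fraction of columns with error at least $\Delta/4$ is $O(\sigma^2\log J/\Delta^2)$. Any two of the remaining columns are equal exactly when their estimates are less than $\Delta/2$ apart. No upper bound on the distances is needed.

The exponent $\nu$ grows with $s$. The next result shows that some growth is unavoidable for statistical query methods, even if a large constant factor $\Gamma$ is allowed in the risk.

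\begin{theorem}\label{thm2}
Let $\Gamma\ge2$, $s\ge2$, and $J\ge\max(s^2,\Gamma^{48})$. For some $n\le J$, there is a family of distributions on $\R^n$ with the following properties. Each is supported on the $s$-sparse combinations of some $J$ atoms. Suppose that a statistical query denoiser makes at most $M$ queries of tolerance $\tau_0$. Suppose also that, for every member of the family and all valid answers, it achieves risk at most $\Gamma\sigma^2s\log J$ with probability at least $1/2$. Then
\[
\frac M{\tau_0^2}+576\ge\frac12\,J^{\log s/(96\log\Gamma)}.
\]
\end{theorem}

\pf See Appendix \ref{appC}. \done

Theorem \ref{thm2} is evidence that the restriction to bounded sparsity is needed for polynomial time. It is not a bound on all algorithms. For example, our seeds use individual samples and are not formed by statistical queries.

\section{Conclusions}\label{sec5}

For bounded sparsity and polynomially many signals in Gaussian noise of known variance, the global optimum of $\ell_0$ penalized dictionary learning on the clean data is an attainable benchmark for denoising. It can be matched in polynomial time, up to the extra terms in \eqref{main}, with no assumption on the dictionary or on the values of the codes. The method relies on a search for one atom at a time that tolerates arbitrary other signals. The correct growth of the exponent remains open, since our upper bound is polynomial in $s$ and our statistical query lower bound is logarithmic. It would also be valuable to find a practical method with a comparable guarantee.

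\appendices

\section{Proof of Proposition \ref{prop2}}\label{appA}

\subsection{Two Lemmas on Gaussian Vectors}

For general polynomials, the exponent in small-ball estimates deteriorates with the degree \cite{carbery}. For multi-affine functions it does not.

\begin{lem}\label{small}
Let $\varphi\not\equiv0$ be a real function of $k$ independent Gaussian vectors that is affine in each of them. Then $\E|\varphi|^{-1/2}\le4^k(\E\varphi^2)^{-1/4}$.
\end{lem}

\pf First let $Z$ be a Gaussian scalar, possibly constant, with $\E Z^2=1$. If its standard deviation is at least $1/2$, its density is at most $1$. Otherwise its mean is at distance more than $1/2$ from $[-1/4,1/4]$, and its density on that interval is again at most $1$. Hence $\Prb(|Z|\le v)\le4v$ for all $v>0$, and
\[
\E|Z|^{-1/2}\le\int_0^\infty\min(1,4v^{-2})\,dv=4 .
\]

Next let $Z$ be a non-zero Gaussian vector with any mean and covariance. The ratio $\|Z\|^2/\E\|Z\|^2$ is a convex combination of the ratios $Z_i^2/\E Z_i^2$ over its non-zero coordinates. Convexity of $v^{-1/4}$ gives $\E\|Z\|^{-1/2}\le4(\E\|Z\|^2)^{-1/4}$.

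Finally, let $N_j$ be the conditional expectation of $\varphi^2$ given the first $j$ vectors. With the first $j-1$ vectors fixed, $N_j$ is the squared Euclidean norm of an affine function of the $j$th, and its mean is $N_{j-1}$. Thus $\E N_j^{-1/4}\le4\,\E N_{j-1}^{-1/4}$. Iterating proves the lemma. \done

\begin{lem}\label{contract}
Let $t\ge2$ and $0<\kappa\le1/2$. Let $\mu\in(\R^n)^{\otimes t}$ and $d\in\R^n$ have unit norm, with $|\ip\mu{d^{\otimes t}}|\ge\kappa^t$. Let $q_a$ be the contraction of $\mu$ with independent standard Gaussian vectors in all modes except $a$. Then, for some $a$,
\[
\Prb\big(\ip{q_a}d^2>\kappa^4\|q_a\|^2/16\big)\ge\exp(-4t\kappa^{-4}).
\]
\end{lem}

\pf For $S\subseteq\{1,\dots,t\}$, project $\mu$ onto $d$ in the modes of $S$, and onto $d^\perp$ in the other modes. Let $p_S$ be the squared norm of the result. Then $\sum_Sp_S=1$, and the full set has $p_S\ge\kappa^{2t}$. Put $\Lambda=2\kappa^{-4}\ge32$ and $Z=\sum_S\Lambda^{|S|}p_S$. We have $Z\ge\Lambda^t\kappa^{2t}\ge2\Lambda^{t/2}$. The sets with $|S|\le t/2$ contribute at most $\Lambda^{t/2}$ to $Z$. Hence $\sum_S|S|\Lambda^{|S|}p_S\ge tZ/4$.

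Let $\tilde\Prb$ be the law under which each Gaussian vector has mean $\sqrt{\Lambda-1}\,d$. Its second moment matrix is then $I+(\Lambda-1)dd^T$, so
\[
\tilde\E\ip{q_a}d^2=\sum_{S\ni a}\Lambda^{|S|-1}p_S,\qquad\tilde\E\|q_a\|^2=\sum_S\Lambda^{|S\setminus\{a\}|}p_S\le Z .
\]
Averaging over $a$ shows that the first quantity is at least $Z/(4\Lambda)$ for some $a$. For this $a$, let $A$ be the event that $\ip{q_a}d^2-\|q_a\|^2/(8\Lambda)>0$. This is the event in the lemma. The displayed difference has mean at least $Z/(8\Lambda)$ under $\tilde\Prb$.

By hypercontractivity \cite{janson}, a Gaussian polynomial $\varphi$ of degree at most $t$ satisfies $\E\varphi^4\le9^t(\E\varphi^2)^2$. The Cauchy--Schwarz inequality therefore gives
\[
\frac Z{8\Lambda}\le\tilde\E\big[\one_A\ip{q_a}d^2\big]\le3^tZ\,\tilde\Prb(A)^{1/2}.
\]
The likelihood ratio $d\tilde\Prb/d\Prb$ has second moment $e^{(\Lambda-1)(t-1)}$ under $\Prb$. A second use of Cauchy--Schwarz yields
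\[
\Prb(A)\ge e^{-\Lambda t}\,\tilde\Prb(A)^2\ge e^{-\Lambda t}(64\Lambda^29^t)^{-2}\ge e^{-2\Lambda t}.
\]
\done

\subsection{Effect of the Rejection Test}

Fix a level $a$ and condition on $U_1,\dots,U_{a-1}$. Let $\bar\zeta_a$ and $\bar z_a$ denote the values of \eqref{chain} when every argument equals $u$. Then $\bar\zeta_a=\E[\zeta_a\mid u]$. Define
\[
S(u)=\E[\zeta_a\zeta_a^T\mid u],\qquad\omega(u)=\Prb(\text{accept}\mid u).
\]
The matrix $S(u)$ is the compression of $(I+uu^T)^{\otimes a}$ to a subspace of dimension at most $mn$. Given $u$, each inner product in \eqref{test} has second moment $\|S(u)\|_F^2>0$.

If $\|u\|\le1$, then $\|S(u)\|_F\le2^t\sqrt{mn}=\theta/3$. Each of the four tests fails with probability at most $1/9$, so $\omega(u)\ge1/2$.

For arbitrary $u$, each inner product is affine in each of $2a\le2t$ independent Gaussian vectors. By Lemma \ref{small} and Markov's inequality, a test passes with probability at most $4^{2t}(\theta/\|S(u)\|_F)^{1/2}$. The four tests are independent given $u$. With $\Theta=4^{4t}\theta$, we obtain
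\begin{equation}\label{filter}
\omega(u)\|S(u)\|_F^2\le\Theta^2,\qquad\omega(u)\|S(u)\|_F\le\Theta\qquad\text{for all }u .
\end{equation}
The second bound follows from the first because $\omega\le\sqrt\omega$.

The mean of $\hat G_a$ is the positive semidefinite matrix $G_a=\E[\omega(u)\bar\zeta_a\bar\zeta_a^T]$. Since $\|\bar\zeta_a\|^2\le\|S(u)\|_F$, \eqref{filter} gives $\tr G_a\le\Theta$. Each term averaged in $\hat G_a$ has expected squared Frobenius norm $\E[\omega(u)(\tr S(u))^2]\le mn\Theta^2$. With $2tm^3n$ inputs, it follows that $\|\hat G_a-G_a\|_F\le\Theta/m$ except with probability $1/(2t)$. With probability at least $1/2$, this holds at all $t$ levels. We assume so from now on.

The eigenvalues of $G_a$ after the $m$th are at most $\Theta/m$, so those of $\hat G_a$ are at most $2\Theta/m$. Let $v$ be orthogonal to the columns of $U_a$, with $\|v\|\le1$. Then $v^TG_av\le3\Theta/m$. Since $\omega\ge1/2$ on the unit ball,
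\begin{equation}\label{drop}
\E\big[\one\{\|u\|\le1\}\ip v{\bar\zeta_a}^2\big]\le\frac{6\Theta}m=18\cdot512^t\sqrt{\frac nm}\le\Big(\frac{\beta^t}{2t}\Big)^2 .
\end{equation}
The last inequality holds because $m\ge2^{28t}\beta^{-4t}$ and $72^2\,512^{2t}\,t^4n\le2^{28t}$. It is essential here that $\Theta$ grows only like $\sqrt m$. This is why the same rank $m$ suffices at every level.

\subsection{Extraction of a Direction}

Let $w_a$ be the value of $z_a$ when every argument equals $d$, so that $\|w_a\|\le1$. With the matrices $U_a$ fixed, put
\[
I_a=\E\big[\one\{\|u\|\le1\}\ip{w_a}{\bar z_a}\ip du^{t-a}\big].
\]
By hypothesis $I_0\ge\beta^t$, and clearly $I_t\le\|w_t\|$. For $v_a=(I-U_aU_a^T)(w_{a-1}\otimes d)$, we have
\[
I_{a-1}-I_a=\E\big[\one\{\|u\|\le1\}\ip{v_a}{\bar\zeta_a}\ip du^{t-a}\big].
\]
By \eqref{drop}, this is at most $\beta^t/(2t)$. Summing over $a$ gives $\|w_t\|\ge\beta^t/2$.

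The coordinates of $z_t$ are given by at most $m$ orthonormal tensors. One of them, $\mu$, therefore satisfies $|\ip\mu{d^{\otimes t}}|\ge\beta^t/(2\sqrt m)\ge\beta^{18t}$. Apply Lemma \ref{contract} with $\kappa=\beta^{18}$. With probability at least $1/2$, one of the substitutions produces a unit vector $q$ with $\ip qd^2\ge\beta^{72}/16\ge\beta^{76}$. Each run thus succeeds with probability at least $1/4$. All $\lceil4\log(1/\eta)\rceil$ runs fail with probability at most $\eta$. \done

\section{Proof of Theorem \ref{thm1}}\label{appB}

The cost was bounded in Section \ref{sec3b}. Take $\sigma=1$, and fix $D$ and $C$. Until the last subsection, we assume that the samples are exactly independent.

Let $V_k$ and $r_k$ be as in Section \ref{sec2b}. For $k\ge1$, let $A_k$ be the event that the random column $x$ is assigned to $V_k$ and satisfies $\dist(x,V_k)^2\le n$. Let $A_0$ be the remaining event. Put $\cE_k=\E[\one_{A_k}\dist(x,V_k)^2]$ and
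\begin{equation}\label{defE}
\cE=n\Prb(A_0)+\sum_{k\ge1}\cE_k\le\|X-DC^T\|_F^2/N .
\end{equation}
We measure the quality of a list $\cF$ by
\[
Q(\cF)=n\Prb(A_0)+\sum_{k\ge1}Q_k,\qquad Q_k=\min_{V'}\E\big[\one_{A_k}\min\{\dist(x,V')^2,n\}\big].
\]
Here $V'$ ranges over the $r_k$-dimensional subspaces of members of $\cF$.

We use two published facts. The first is from \cite{drvw}. Every finite set of vectors contains at most $s$ vectors whose span has total squared distance to the set at most $s+1$ times that of the best $s$-dimensional subspace.

The second is the Vapnik--Chervonenkis inequality \cite[Theorem 3.1]{devroye}. If a class of sets cuts out at most $\mathcal S$ subsets of any $M$ points, the expected uniform deviation of its empirical frequencies is at most $2\sqrt{\log(2\mathcal S)/M}$. It has the following consequence.

\begin{lem}\label{vc}
Fix an event $A$. Consider all functions $\one_A\min(B,\varphi_1,\dots,\varphi_H)$, where the $\varphi_h\ge-B$ are polynomials of degree at most two on $\R^n$. For $M$ independent observations, the expected supremum of the absolute difference between empirical and true means is at most $\mathrm{dev}(M,H,B)$.
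\end{lem}

\pf Such a function equals $-B\one_A+\int_{-B}^B\one_A\one\{\min_h\varphi_h>v\}\,dv$. The polynomials form a space of dimension at most $(n+1)^2$. By Sauer's lemma, the sets in this formula cut out at most $(M+1)^{H(n+1)^2}$ subsets of $M$ points. Apply the inequality above and integrate over $v$. \done

\subsection{Progress of One Growing Step}

\begin{lem}\label{grow}
For every $f$ and every $\delta\in(0,1/2]$,
\[
\E\,Q(\mathrm{GROW}(f,\delta))\le\cE+70s\delta\,\big(\cE+R(f)+\log J\big).
\]
\end{lem}

\pf \emph{Seeds.} Let $x_i$ be the clean signals behind the $M_0$ samples, and let $\hat x_i$ be their denoised versions. Apply the result of \cite{drvw} to those $\hat x_i$ whose signals belong to $A_k$. It gives a seed $W_k$ with $\sum_i\dist(\hat x_i,W_k)^2\le(s+1)\sum_i\dist(\hat x_i,V_k)^2$, where the sums run over these samples. Two uses of the triangle inequality yield
\[
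\sum_i\dist(x_i,W_k)^2\le10s\sum_i\big(\dist(x_i,V_k)^2+\|\hat x_i-x_i\|^2\big).
\]
With $W_k$ held fixed, define $\Delta_k=\E_x[\one_{A_k}\min\{\dist(x,W_k)^2,B\}]$. Lemma \ref{vc} with $H=1$, applied for each $k$, gives
\begin{equation}\label{seed}
\E\sum_k\Delta_k\le10s\,(\cE+R(f))+1 .
\end{equation}

Now condition on the seeds and fix $k$. Let $A$ be the part of $A_k$ on which $\dist(x,W_k)^2<B$, and let $\alpha=\Prb(A)$. For a subspace $W\supseteq W_k$, put
\[
\Sigma_W=\E_x\big[\one_A\,P_W^\perp xx^TP_W^\perp\big].
\]
Write $e_0=\tr\Sigma_{W_k}$, so that $\Delta_k=e_0+B\,\Prb(A_k\setminus A)$. If $\alpha<\delta/(nK_0)$, then $n=\delta B$ gives
\begin{equation}\label{light}
Q_k\le n\Prb(A_k)\le\delta/K_0+\delta\Delta_k .
\end{equation}
Assume from now on that $\alpha\ge\delta/(nK_0)\ge\delta e^{-t}$.

\emph{One level of the tree.} Suppose that a node $W$ of depth less than $T$ in the tree of $W_k$ satisfies
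\begin{equation}\label{heavy}
\|\Sig_placeholder\|
\end{equation}

\end{document}

I made a typesetting error at equation (heavy), which cut the text off. The remainder of the paper follows and replaces everything from the paragraph ``One level of the tree'' onward.

\emph{One level of the tree.} Suppose that a node $W$ of depth less than $T$ in the tree of $W_k$ satisfies
\begin{equation}\label{heavy}
\|\Sigma_W\|_2>\gamma\,(\tr\Sigma_W+\alpha\tau).
\end{equation}
Let $d$ be a leading unit eigenvector of $\Sigma_W$, so that $d\perp W$. Write $u=P_W^\perp x$. Then
\[
\E\Big[\one_A\Big(\ip du^2-\frac\gamma2\big(\|u\|^2+\tau\big)\Big)\Big]\ge\frac{\gamma\alpha\tau}2 .
\]
The integrand is at most $B$, so it is positive with probability at least $\gamma\alpha\tau/(2B)$. On $A$, the number $\|u\|^2+\tau$ lies in $[\rho^2/2,\rho^2]$ for one of the at most $B$ scales used by the algorithm. Hence, for some scale, the two inequalities $\|u\|\le\rho$ and $\ip du^2\ge\gamma\rho^2/4$ hold together with probability at least
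\[
\frac{\gamma\alpha\tau}{2B^2}\ge\gamma^4e^{-3t}.
\]
Since $t\ge2$ is even and $\gamma\le1/2$, it follows that
\[
\E\big[\one\{\|u/\rho\|\le1\}\ip d{u/\rho}^t\big]\ge\gamma^4e^{-3t}(\gamma/4)^{t/2}\ge\gamma^{8t}=\beta^t .
\]
The samples used at $W$ are independent of those that produced $W$. By Proposition \ref{prop2}, the search finds $q$ with $\ip qd^2\ge\beta^{76}$, except with conditional probability $\eta$. The unit vector $\tilde q$ along $P_W^\perp q$ satisfies the same bound, because $d\perp W$. The child $W'=W+\operatorname{span}(q)$ therefore has
\[
\tr\Sigma_{W'}=\tr\Sigma_W-\tilde q^T\Sigma_W\tilde q\le(1-\gamma\beta^{76})\tr\Sigma_W .
\]

\emph{Descent.} Follow such children until \eqref{heavy} fails or depth $T$ is reached. In the second case, the trace has fallen to at most $\gamma e_0$. In both cases, except with probability $T\eta=\delta/n$, we reach a node $F$ with
\[
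\|\Sigma_F\|_2\le\gamma\,(e_0+\alpha\tau).
\]
Let $v=P_{V_k}x$ and $u=P_F^\perp x$. Let $U=P_F^\perp V_k$, a subspace of dimension at most $s$. Since $P_F^\perp v\in U$, we have $\|u\|^2\le\|P_Uu\|^2+\|P_F^\perp(x-v)\|^2$. Consequently,
\[
\dist(x,P_FV_k)^2\le\|P_F(x-v)\|^2+\|u\|^2\le\|x-v\|^2+\|P_Uu\|^2 .
\]
Moreover, $\E[\one_A\|P_Uu\|^2]\le s\|\Sigma_F\|_2\le\delta(e_0+\alpha\tau)$. As $\dim F\ge s$, we can enlarge $P_FV_k$ within $F$ to dimension $r_k$. Charging $n=\delta B$ on $A_k\setminus A$ gives $Q_k\le\cE_k+\delta\Delta_k+\delta\tau\Prb(A_k)$.

If a search fails, we still have $Q_k\le n\Prb(A_k)$. Including the case \eqref{light}, we conclude that, given the seeds,
\[
\E Q_k\le\cE_k+\delta\Delta_k+\delta(\tau+1)\Prb(A_k)+\delta/K_0 .
\]
Sum over $k$ and use \eqref{seed}. This gives $\E Q\le\cE+\delta\big(10s(\cE+R(f))+\tau+3\big)$. The lemma follows from $\tau\le60s\log J$. \done

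\subsection{Risk of the Learned Denoiser}

Let $b_1=b(\delta_1)$, and let $R_j$ be the expected risk after $j$ passes of Step 3. Thus $R_0=n$. By Proposition \ref{prop1}, the estimator built from $\cF$ in Step 3 has risk at most
\[
Q(\cF)+b_1+4\log(J^{b_1}+1)\le Q(\cF)+10b_1\log J .
\]
Lemma \ref{grow} with $70s\delta_1=1/2$ therefore gives
\[
R_{j+1}\le\tfrac12R_j+\tfrac32\cE+\big(\tfrac12+10b_1\big)\log J .
\]
After $\lceil\log_2n\rceil$ passes, the expected risk is at most $3\cE+23b_1\log J$. Applying Lemma \ref{grow} once more shows that the list in Step 4 satisfies
\begin{equation}\label{final}
\E Q(\cF)\le\cE+70s\delta_2\,(4\cE+24b_1\log J)\le(1+\epsilon)\cE+\epsilon\log J .
\end{equation}

Condition on this list. Let $\cV^*$ consist of subspaces that attain the minima $Q_k$. It is admissible, and by \eqref{kraft} its total weight is at most $e$. Averaging over the noise in \eqref{Psi} and using concavity of the minimum gives
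\[
\E\Psi_{\cV^*}(y)\le Q(\cF)+(1+4\log J)\sum_kr_k\Prb(A_k)\le Q(\cF)+(1+4\log J)\|C\|_0/N .
\]
The list $\cV^*$ is independent of the selection samples. By Proposition \ref{prop3} and Lemma \ref{vc}, the selected list satisfies $\E\Psi_{\cV}(y)\le\E\Psi_{\cV^*}(y)+2$, where the expectation includes those samples.

The weights in Step 5 sum to some $Z\le2+e\log2n$, so $4\log Z\le4\log\log2n+6$. Proposition \ref{prop1} gives $R(\hat f)\le\E_y\Psi_{\cV}(y)+4\log Z$. Combining these bounds with \eqref{final}, we get
\begin{equation}\label{ideal}
\E R(\hat f)\le(1+\epsilon)\cE+(1+4\log J)\|C\|_0/N+\epsilon\log J+4\log\log2n+8 .
\end{equation}

\subsection{Passage to a Fixed Data Matrix}

Let $M$ be the deterministic number of indices drawn in Step 1. Choose $c_0$ large enough that $N\ge J^\nu$ implies $N\ge2nM^2$.

On the event that the indices are distinct, the actual samples can be coupled to equal the independent samples analyzed above. The noise in every other column is then independent of $\hat f$. These other columns therefore contribute at most $N\,\E R(\hat f)$ to the expected squared error. The drawn columns contribute at most $nM$.

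An index repeats with probability at most $M^2/N$, independently of the noise. Returning $Y$ in that case contributes at most $nM^2$. Altogether,
\[
\E\|\hat X-X\|_F^2\le N\,\E R(\hat f)+N .
\]
With \eqref{defE} and \eqref{ideal}, this proves \eqref{main}. \done

\section{Proof of Theorem \ref{thm2}}\label{appC}

The proof uses moment matching, a standard route to statistical query bounds \cite{dks}. Spherical designs were used for this purpose in \cite{dksun}. Take $\sigma=1$.

\subsection{A Sparse Distribution with Uniform Moments}

Let $p=\lceil8\Gamma\log J\rceil$ and $n=sp$. The hypotheses give $n\le9\Gamma\sqrt J\log J\le J$. Let $t_0=\log J/(24\log\Gamma)\ge2$, and let $t$ be the largest even integer not exceeding $t_0$. Then $t_0/2\le t\le p$, and
\[
\binom{p+t}t\le\Big(\frac{e(p+t_0)}{t_0}\Big)^{t_0}\le\Gamma^{10t_0}\le\sqrt J .
\]
By Carath\'eodory's theorem, some distribution on at most $\binom{p+t}t$ unit vectors of $\R^p$ has the same moments through degree $t$ as the uniform distribution on the sphere.

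Split a uniform unit vector of $\R^n$ into $s$ blocks of length $p$. The directions of the blocks are uniform, independent of each other, and independent of the block norms. Replace these directions by independent draws from the finite distribution above. The resulting unit vector $z$ has uniform moments through degree $t$. It is $s$-sparse in a dictionary of at most $s\sqrt J\le J$ atoms. Our family consists of the laws of $x=\rho Oz$, where $\rho^2=n/4$ and $O$ is an orthogonal matrix.

\subsection{Concentration of Queries}

Let $O$ be Haar distributed, and let $|\phi|\le1$ on the unit sphere. Let $\phi_k$ be the component of $\phi$ in the spherical harmonics of degree $k$. Let $P_k$ be the corresponding Gegenbauer polynomial, with $P_k(1)=1$. The mean over $O$ of $\E_z\phi(Oz)$ is the uniform mean of $\phi$. The Funk--Hecke formula \cite{atkinson} gives
\[
\operatorname{Var}_O\big(\E_z\phi(Oz)\big)=\sum_{k\ge1}\|\phi_k\|_{L^2}^2\,\E P_k(\ip z{z'}),
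\]
where $z'$ is an independent copy of $z$. The terms with $k\le t$ vanish by moment matching.

For $k>t$, we use Laplace's formula \cite{atkinson}. It states that $P_k(v)=\E(v+i\sqrt{1-v^2}\,\xi)^k$, where $\xi$ is one coordinate of a uniform unit vector in $\R^{n-1}$. The base has modulus at most one, so
\[
|P_k(v)|\le\E\big(v^2+(1-v^2)\xi^2\big)^{t/2}.
\]
The right side is a polynomial of degree $t$ in $v$. Its mean at $v=\ip z{z'}$ is therefore unchanged if $z$ is replaced by a uniform unit vector $\vartheta$. That mean equals
\[
\E(\vartheta_1^2+\vartheta_2^2)^{t/2}=\prod_{j=0}^{t/2-1}\frac{2+2j}{n+2j}\le(t/n)^{t/2}\le s^{-t/2}.
\]
Since $\sum_k\|\phi_k\|_{L^2}^2\le1$, every query has variance at most $s^{-t/2}$.

\subsection{Failure of Denoising}

Let $x$ be uniform on the sphere of radius $\rho$, and let $y=x+g$. The identity $\E\vartheta_1^{2j+2}=\frac{2j+1}{n+2j}\E\vartheta_1^{2j}$ and a power series expansion give
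\[
\E[\vartheta_1e^{v\vartheta_1}]\le\frac vn\,\E e^{v\vartheta_1}\qquad(v\ge0).
\]
Thus $\|\E[x\mid y]\|\le\rho^2\|y\|/n=\|y\|/4$. Under this uniform law, every denoiser has risk at least $\rho^2-(\rho^2+n)/16>2\rho^2/3$. The target risk is $\Gamma s\log J\le\rho^2/2$.

Fix the random choices of the algorithm, and run it with the exact answers for the uniform law. This fixes its queries and an output $f$. Projecting $f$ onto the ball of radius $\rho$ can only reduce its error, so we assume $\|f\|\le\rho$.

For the law of $\rho Oz$, let the oracle give the uniform answer whenever that answer is valid. By Chebyshev's inequality, all these answers are valid except with probability $Ms^{-t/2}/\tau_0^2$ over $O$. The algorithm then returns the same $f$.

The function $x\mapsto\E_g\|f(x+g)-x\|^2/(4\rho^2)$ takes values in $[0,1]$ on the sphere. Its uniform mean is at least $1/6$. Success requires its mean under the law of $\rho Oz$ to be at most $1/8$, which has probability at most $24^2s^{-t/2}$. Averaging over the random choices gives
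\[
\frac12\le\Big(\frac M{\tau_0^2}+576\Big)s^{-t/2}.
\]
Since $t/2\ge\log J/(96\log\Gamma)$, the theorem follows. \done

\end{document}
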